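\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,fullpage}

\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\W}{\mathcal{W}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\sk}{skew}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Generic local equivalence in the Riemannian formulation\\ of the nearest $\Omega$-stable matrix problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

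\begin{document}
\maketitle

\begin{abstract}
Noferini and Poloni reformulated the nearest $\Omega$-stable matrix problem as a minimization over unitary or orthogonal matrices. We prove that, for every closed set $\Omega$ and almost every input, each second-order critical point of the complex reformulation yields a strict local minimizer of the original problem. This minimizer is nonderogatory, and the objective grows quadratically with the displacement of its eigenvalues, even when they are defective. The same holds over the reals, provided that equal real eigenvalues are paired in the diagonal blocks of the Schur form. Neither the exceptional set nor the pairing can be dropped. As consequences, the eigenvalues of the nearest stable matrix obey a Lipschitz bound at almost every input, and for complex Hurwitz and Schur stability randomly initialized gradient descent generically converges, at a linear rate, to a strict local minimizer.
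\end{abstract}

\section{Introduction}

Fix a non-empty closed set $\Omega\subseteq\C$ and a field $\F\in\{\R,\C\}$. We write $S=S(\Omega,n,\F)$ for the set of $X\in\F^{n\times n}$ whose spectrum $\Lambda(X)$ lies in $\Omega$, and $\norm{\cdot}$ for the Frobenius norm. The \emph{nearest $\Omega$-stable matrix problem} with input $A\in\F^{n\times n}$ is
\begin{equation}\label{eq:P}
 \min_{X\in S} g(X),\qquad g(X):=\norm{A-X}^2 .
\end{equation}
The main examples are Hurwitz stability ($\Omega$ is the closed left half-plane), Schur stability ($\Omega$ is the closed unit disk), and $\Omega=\R$. Numerical methods have been based on successive convex approximations~\cite{ONV}, dissipative Hamiltonian systems~\cite{GS}, and matrix differential equations~\cite{GL}.

Noferini and Poloni~\cite{NP} write $X=UTU^*$ in Schur form and eliminate $T$. For $\F=\C$ this leaves the problem
\begin{equation}\label{eq:Q}
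 \min_{U\in U(n)} f(U),\qquad
 f(U):=\sum_{i>j}\abs{(U^*AU)_{ij}}^2+\sum_i\dist\bigl((U^*AU)_{ii},\Omega\bigr)^2,
\end{equation}
and for $\F=\R$ there is a version with $2\times2$ diagonal blocks. Their main theorem~\cite[Theorems 3.2 and 4.4]{NP} states that \eqref{eq:P} and \eqref{eq:Q} have the same value, and that their global and local minimizers correspond.

The local statement is the one that matters to a solver, and it raises two difficulties. The first is that it needs a qualification, since a Schur basis of $B$ need not be close to any Schur basis of a nearby matrix. The second is that Riemannian solvers are designed to find second-order critical points, which need not be local minimizers. This gap is a real concern here: minimizers are often defective~\cite[Example 5.6 and Section 7.2]{NP}, and at defective matrices the Schur parametrization is singular.

The closest earlier results are the following.
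\begin{itemize}
\item Levin, Kileel and Boumal~\cite{LKB} show that a smooth parametrization preserves local minimizers for all cost functions exactly where it is open. They also characterize when second-order critical points map to stationary points.
\item Drusvyatskiy, Ioffe and Lewis~\cite{DIL} prove quadratic growth at local minimizers of semialgebraic problems after a generic linear perturbation. For semialgebraic $\Omega$ this applies to \eqref{eq:P}, with growth of order $\norm{X-B}^2$. It does not give quadratic growth in the eigenvalues or in the Schur vectors, which can move by $\norm{X-B}^{1/m}$ near a Jordan block of size $m$.
\item Burke, Lewis and Overton~\cite{BLO} minimize the spectral abscissa over an affine family. Under nondegeneracy assumptions, they show that active eigenvalues are nonderogatory and keep their multiplicities under perturbation. The Toeplitz form of the multipliers in such problems, and the special role of their second coefficient, appear in~\cite{BO}; both reappear below.
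\item The recent survey~\cite[Theorem 4.13]{NPsurvey} gives global and local optimality criteria for reformulations over unitary matrices. We know that theorem only from its description in the introduction of the survey, so we claim no priority for the observation that the local statement needs a qualification.
\end{itemize}

In this paper we resolve both difficulties for an arbitrary closed set $\Omega$. If $x_1,\dots,x_n$ are the eigenvalues of $X$, set
\begin{equation}\label{eq:rho}
 \rho_B(X)^2:=\norm{X-B}^2+\sum_{i=1}^n\dist\bigl(x_i,\Lambda(B)\bigr)^2 .
\end{equation}
We prove the following for all $A$ outside a set of Lebesgue measure zero.
\begin{enumerate}
\item Every second-order critical point of \eqref{eq:Q} is a local minimizer with quadratic growth, modulo diagonal unitary matrices. The matrix $B$ that it produces is nonderogatory and satisfies $g(X)\ge g(B)+c\,\rho_B(X)^2$ for all $X\in S$ near $B$, with $c>0$ (Theorem~\ref{thm:complex}). Compared with the local statement of~\cite{NP}, the hypothesis on $U$ is weaker and the conclusion on $B$ is stronger.
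\item The same is true for $\F=\R$ under a condition on the order of the real eigenvalues in the Schur form. An order that meets this condition always exists (Theorem~\ref{thm:real}).
\item A perturbation of $A$ of size $\varepsilon$ moves the eigenvalues of the nearest $\Omega$-stable matrix by $O(\varepsilon)$, whatever their multiplicity (Corollary~\ref{cor:lip}).
\item For $\F=\C$ and convex semialgebraic $\Omega$, gradient descent on \eqref{eq:Q} converges linearly, from almost every start, to a Schur factorization of a strict local minimizer of \eqref{eq:P} (Theorem~\ref{thm:gd}).
\end{enumerate}
The restrictions are necessary even for the weaker local statement of~\cite{NP}. Over $\C$, that statement has exceptions for every $\Omega\ne\C$ and every $n\ge3$. Over $\R$, without the condition on the order, it fails on an open set of inputs. The global statements of~\cite{NP} are not affected.

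Section~\ref{sec:normals} contains two preliminary lemmas on closed sets. Sections~\ref{sec:complex} and~\ref{sec:real} treat the complex and the real case. Section~\ref{sec:sharp} gives the counterexamples, Section~\ref{sec:cons} the consequences, and Section~\ref{sec:concl} some concluding remarks.

\section{Normals to closed sets}\label{sec:normals}

For a non-empty closed set $\Omega\subseteq\R^d$ and $r>0$, define
\[
 \Gamma_r(\Omega):=\{(\lambda,\ell)\in\Omega\times\R^d:\ 2\langle\ell,x-\lambda\rangle\le r\abs{x-\lambda}^2\text{ for all }x\in\Omega\}.
\]
In particular, $(\lambda,\ell)\in\Gamma_1(\Omega)$ means that $\lambda$ is a point of $\Omega$ nearest to $\lambda+\ell$. We use this notation in $\R$ and in $\C\simeq\R^2$. The first lemma is a form of Minty's classical parametrization~\cite{Minty}.

\begin{lemma}\label{lem:minty}
The map $(\lambda,\ell)\mapsto w=\lambda+\ell/(2r)$ is bi-Lipschitz from $\Gamma_r(\Omega)$ onto a closed subset of $\R^d$.
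\end{lemma}
\begin{proof}
Adding the defining inequalities for two pairs gives $\langle\ell-\ell',\lambda-\lambda'\rangle\ge-r\abs{\lambda-\lambda'}^2$. Hence $\langle w-w',\lambda-\lambda'\rangle\ge\frac12\abs{\lambda-\lambda'}^2$, so $\abs{\lambda-\lambda'}\le2\abs{w-w'}$ and $\abs{\ell-\ell'}\le6r\abs{w-w'}$. The image is closed because $\Gamma_r(\Omega)$ is complete.
\end{proof}

A \emph{parameter space} is a product of a smooth manifold and finitely many sets of the form $\Gamma_r$. Lemma~\ref{lem:minty} identifies it with a closed subset of a manifold, and the terms \emph{dimension} and \emph{null set} refer to that manifold. Locally Lipschitz maps between parameter spaces of equal dimension send null sets to null sets.

\begin{lemma}\label{lem:ray}
Let $\sigma_t$, $0<t\le1$, be locally bi-Lipschitz homeomorphisms of a parameter space $\Theta$ onto closed subsets of $\Theta$, with $\sigma_s\sigma_t=\sigma_{st}$. Let $\W\subseteq\Theta$ be a Borel set with $\sigma_t\W\subseteq\W$ for all $t$. Then almost every point of $\W$ belongs to $\sigma_t\W$ for some $t<1$.
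\end{lemma}
\begin{proof}
The sets $\sigma_t\W$ increase with $t$, so $Z=\W\setminus\bigcup_{t<1}\sigma_t\W$ is Borel. If $\sigma_s\theta=\sigma_t\theta'$ with $\theta,\theta'\in Z$ and $s<t$, then $\theta'=\sigma_{s/t}\theta$, which is impossible. Thus the uncountably many Borel sets $\sigma_tZ$ are disjoint, and one of them is null. Applying $\sigma_t^{-1}$ shows that $Z$ is null.
\end{proof}

\section{Local equivalence: the complex case}\label{sec:complex}

In this section $\F=\C$. The letters $c,C$ denote positive constants that may change from line to line.

\subsection{Flags and stationary pairs}

The value $f(U)$ depends only on the \emph{flag} $F=(V_1,\dots,V_n)$, where $V_i$ is spanned by the first $i$ columns of $U$. We therefore write $f(F)$. We fix a Riemannian distance $d$ on the compact manifold of flags. A matrix $X$ \emph{preserves} $F$ if $XV_i\subseteq V_i$ for all $i$, and its \emph{diagonal on $F$} is then the diagonal of the triangular matrix $U^*XU$. Minimizing entry by entry, as in~\cite[Lemma 3.1]{NP}, gives
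\begin{equation}\label{eq:f}
 f(F)=\min\{g(X): X\in S,\ X\text{ preserves }F\}.
\end{equation}
We call a minimizer $B$ in \eqref{eq:f} \emph{optimal for $F$}. Put $M=(A-B)^*$. Then $B$ is optimal for $F$ if and only if $B$ and $M$ both preserve $F$, and their diagonals $(\beta_i)$ and $(\bar\ell_i)$ satisfy $(\beta_i,\ell_i)\in\Gamma_1(\Omega)$.

The function $f$ is jointly continuous in $A$ and $F$. By compactness, if $B$ is the only optimal matrix for $F$, then the optimal matrices for $F'$ tend to $B$ as $F'\to F$.

\begin{definition}
A flag $F$ is \emph{second-order critical} if $f(F')\ge f(F)-o(d(F',F)^2)$ as $F'\to F$. A pair $(F,B)$ is \emph{stationary} if $B$ is optimal for $F$ and $BM=MB$.
\end{definition}

Where $f$ is $C^2$, the first condition says that the gradient vanishes and the Hessian is positive semidefinite. The commutation relation comes from~\cite[Remark 6.2]{NP}; we need it without assuming differentiability.

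\begin{lemma}\label{lem:commute}
Let $B$ be optimal for $F$. If $F$ is second-order critical, or if $B$ is a local minimizer of \eqref{eq:P}, then $(F,B)$ is stationary.
\end{lemma}
\begin{proof}
Let $K$ be skew-Hermitian. The matrix $X_t=e^{tK}Be^{-tK}\in S$ preserves $e^{tK}F$, so under either hypothesis $g(X_t)\ge g(B)-o(t^2)$. Differentiating at $t=0$ gives $\Re\tr(K(BM-MB))=0$. Hence $BM-MB$ is Hermitian. It preserves $F$ and has zero diagonal on it, so it is also nilpotent, and therefore zero.
\end{proof}

For arbitrary $B$ and $M$ we write $E=X-B$ and
\[
 D_M(X):=\norm{E}^2-2\Re\tr(ME).
\]
If $A=B+M^*$, then $D_M(X)=g(X)-g(B)$. Note that
\begin{equation}\label{eq:scale}
 D_{tM}(X)=tD_M(X)+(1-t)\norm{E}^2 .
\end{equation}
We say that $(B,M)$ is \emph{weakly minimal} if
\begin{equation}\label{eq:weak}
 D_M(X)\ge-o(\rho_B(X)^2)\qquad\text{as }X\to B\text{ in }S.
\end{equation}
Our plan is to show that, generically, second-order criticality implies \eqref{eq:weak}, and that \eqref{eq:weak} in turn implies $D_M\ge c\rho_B^2$.

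\subsection{Perturbing a nonderogatory matrix}

Let $B$ be nonderogatory, with distinct eigenvalues $\lambda_j$, multiplicities $m_j$, spectral projectors $P_j$, and nilpotent parts $N_j=(B-\lambda_jI)P_j$. A matrix $X$ near $B$ has $m_j$ eigenvalues $\lambda_j+\delta_{ji}$ near $\lambda_j$. We set
\[
 s_{jq}=\sum_i\delta_{ji}^q,\qquad \Delta_j=\sum_i\abs{\delta_{ji}}^2,
 \qquad\text{so that}\qquad \rho_B(X)^2=\norm{E}^2+\sum_j\Delta_j .
\]
The power sum $s_{jq}=\frac1{2\pi\ii}\oint(z-\lambda_j)^q\tr(zI-X)^{-1}\,dz$, with the integral taken on a small circle around $\lambda_j$, is holomorphic in $X$. Differentiating at $B$ and integrating by parts, we obtain
\begin{equation}\label{eq:power}
 s_{jq}=q\tr(N_j^{q-1}P_jE)+O(\norm{E}^2),\qquad q\ge1.
\end{equation}

Since $B$ is similar to a companion matrix, there is an affine map $\chi\mapsto X(\chi)$ on monic polynomials of degree $n$ such that $X(\chi)$ has characteristic polynomial $\chi$ and $X(\chi_B)=B$. When we \emph{move} some eigenvalues of $B$, we mean that we form $X(\chi)$ for the resulting polynomial $\chi$.

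Invariant subspaces of nonderogatory matrices are known to be stable~\cite[Chapter 15]{GLR}. We need a Lipschitz bound in terms of $\rho_B$.

\begin{lemma}\label{lem:flag}
Let the nonderogatory matrix $B$ preserve $F$. The following hold for $X\in S$ near $B$.
\begin{enumerate}
\item $X$ preserves a flag $F'$ with $d(F',F)\le C\rho_B(X)$.
\item This bound holds for every flag $F'$ near $F$ that is preserved by $X$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\beta$ be the diagonal of $B$ on $F$, and let $v$ be a cyclic vector of $B$. For $x\in\C^n$ put
\[
 w_i(X,x)=\prod_{h>i}(X-x_hI)\,v,\qquad 0\le i\le n .
\]
The vectors $w_1,\dots,w_n$ form a basis at $(B,\beta)$. Hence, for $(X,x)$ near $(B,\beta)$, they define a flag $F(X,x)$ that depends smoothly on $(X,x)$.

If $x$ lists the eigenvalues of $X$, then $w_0=0$ and $(X-x_iI)w_i=w_{i-1}$, so $X$ preserves $F(X,x)$. Conversely, if $X$ preserves $F'=(V_i')$ with diagonal $x$, then $w_i\in V_i'$, so $F'=F(X,x)$. In particular $F=F(B,\beta)$.

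In part 1 we list the eigenvalues so that $x$ is near $\beta$. In part 2 the diagonal $x$ is near $\beta$ by continuity. In both cases $\norm{X-B}^2+\abs{x-\beta}^2=\rho_B(X)^2$, and the bound follows.
\end{proof}

\subsection{The exceptional set}

We now parametrize stationary pairs by a space that has the same dimension as the space of inputs. Fix positive integers $m_1,\dots,m_k$ with sum $n$. Let $\mathcal O$ be the set of tuples $(P_1,\dots,P_k,N)$ in which the $P_j$ are the projectors of a direct sum decomposition of $\C^n$, with $\operatorname{rank}P_j=m_j$, and $N$ acts on each $\ran P_j$ as a single nilpotent Jordan block. This is one orbit under similarity, with a stabilizer of dimension $n$, so it is a complex manifold of dimension $n^2-n$. Hence
\[
 \Theta=\Gamma_1(\Omega)^k\times\mathcal O\times\C^{n-k}
\]
is a parameter space of dimension $2n^2$. For $\theta=((\lambda_j,\ell_j),(P_j),N,(c_{jq}))\in\Theta$, put $N_j=NP_j$ and
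\begin{equation}\label{eq:param}
 B(\theta)=\sum_j(\lambda_jP_j+N_j),\quad
 M(\theta)=\sum_j\Bigl(\bar\ell_jP_j+\sum_{q=1}^{m_j-1}c_{jq}N_j^q\Bigr),\quad
 \Phi(\theta)=B(\theta)+M(\theta)^* .
\end{equation}
Let $\omega$ be a word of length $n$ in which each letter $j$ occurs $m_j$ times. It defines a flag $F_\omega(\theta)$ by
\[
 V_i=\bigoplus_j\bigl(\ker N^{a_{ij}}\cap\ran P_j\bigr),
\]
where $a_{ij}$ counts the occurrences of $j$ among the first $i$ letters. In other words, a basis for this flag is obtained by interleaving the $k$ Jordan chains of $N$ in the order $\omega$.

We use a theorem of Baranovsky~\cite{Bar}: \emph{the variety of pairs of commuting nilpotent complex $m\times m$ matrices is irreducible of dimension $m^2-1$.}

\begin{lemma}\label{lem:param}
For almost every $A$, every stationary pair has the form $(F_\omega(\theta),B(\theta))$ for some $m_1,\dots,m_k$, some $\omega$, and some $\theta\in\Phi^{-1}(A)$ whose pairs $(\lambda_j,\ell_j)$ are distinct.
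\end{lemma}
\begin{proof}
Let $(F,B)$ be stationary. Let $(\lambda_j,\bar\ell_j)$, $j=1,\dots,k$, be the distinct joint eigenvalues of $(B,M)$, with joint spectral projectors $P_j$ of ranks $m_j$. They can be read from the diagonals on $F$, so $(\lambda_j,\ell_j)\in\Gamma_1(\Omega)$. The matrices $N=B-\sum\lambda_jP_j$ and $N'=M-\sum\bar\ell_jP_j$ restrict to a commuting nilpotent pair on each $\ran P_j$.

The systems of projectors with these ranks have complex dimension $n^2-\sum m_j^2$. By Baranovsky's theorem, the commuting nilpotent pairs of size $m$ with $N^{m-1}=0$ have dimension at most $m^2-2$, since they form a proper closed subset. So the tuples $((P_j),N,N')$ for which $N$ fails to be a single Jordan block on some $\ran P_j$ form an algebraic set $\mathcal V$ of complex dimension at most $n^2-k-1$. The corresponding inputs $A$ lie in a locally Lipschitz image of $\Gamma_1(\Omega)^k\times\mathcal V$. This product is a finite union of parameter spaces of dimension less than $2n^2$, so its image is null.

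For all other inputs, $(P_1,\dots,P_k,N)\in\mathcal O$. On $\ran P_j$ the nilpotent matrix $N'$ commutes with a single Jordan block, so it is a polynomial in $N_j$ without constant term. This gives \eqref{eq:param}. Finally, $P_j$ and $N$ are polynomials in $B$ and $M$, so they preserve $F$. The invariant subspaces of a nilpotent Jordan block are the kernels of its powers, and hence $F=F_\omega(\theta)$ for some $\omega$.
\end{proof}

\begin{lemma}\label{lem:regular}
Almost every $\theta\in\Theta$ has the following properties, where $B=B(\theta)$, $M=M(\theta)$ and $A=\Phi(\theta)$.
\begin{enumerate}
\item[\textup{(R1)}] For each $\omega$, if $B$ is optimal for $F_\omega(\theta)$, then no other matrix is.
\item[\textup{(R2)}] If $(B,M)$ is weakly minimal, then so is $(B,sM)$ for some $s>1$.
\item[\textup{(R3)}] If $(B,M)$ is weakly minimal, then so is $(B,M+\eta N_j)$ for each $j$ and all small $\eta\in\C$.
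\item[\textup{(R4)}] If $\ell_j=0$, then $\lambda_j$ is a Lebesgue density point of $\Omega$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\sigma_t$ multiply all $\ell_j$ and $c_{jq}$ by $t$. It leaves $B$ and $F_\omega$ unchanged, replaces $M$ by $tM$, and satisfies the hypotheses of Lemma~\ref{lem:ray}.

Let $\W_\omega$ be the set of $\theta$ for which $B$ is optimal for $F_\omega(\theta)$, that is, $D_M(X)\ge0$ for all $X\in S$ preserving this flag. It is closed by continuity of $f$, and $\sigma_t\W_\omega\subseteq\W_\omega$ by \eqref{eq:scale}. If $\theta\in\sigma_t\W_\omega$ with $t<1$, then \eqref{eq:scale} gives $D_M(X)\ge(1-t)\norm{E}^2$ for those $X$. So (R1) follows from Lemma~\ref{lem:ray}.

Let $\W$ be the set of $\theta$ for which $(B,M)$ is weakly minimal. For positive integers $a,b$, the condition that $D_M(X)\ge-\rho_B(X)^2/a$ for all $X\in S$ with $\norm{X-B}<1/b$ is closed in $\theta$. Thus $\W$ is Borel. Again $\sigma_t\W\subseteq\W$ by \eqref{eq:scale}, and Lemma~\ref{lem:ray} gives (R2).

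In (R3) we may assume $m_j\ge2$. Since $D_M$ is affine in $M$, each section of $\W$ in the variable $c_{j1}$ is convex, so its boundary is null. A point is interior to its section exactly when its four translates by $\pm1/b$, $\pm\ii/b$ belong to the section for some integer $b\geq1$. This is a Borel condition on $\theta$, so Fubini's theorem gives (R3).

Finally, the coordinate of $(\lambda,0)$ in Lemma~\ref{lem:minty} is $\lambda$, and (R4) follows from the Lebesgue density theorem.
\end{proof}

We call $\theta$ \emph{regular} if it satisfies (R1)--(R4). Let $\mathcal N$ be the union of the exceptional set of Lemma~\ref{lem:param} and of the images under $\Phi$ of all non-regular parameters, for all choices of $m_1,\dots,m_k$. Since $\Phi$ is locally Lipschitz and $\dim\Theta=2n^2$, the set $\mathcal N$ is null.

\subsection{Quadratic growth}

In Lemma~\ref{lem:param} the pairs $(\lambda_j,\ell_j)$ are distinct, but the $\lambda_j$ need not be; for instance, several of them may sit at a corner of $\Omega$. The second-order condition rules this out.

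\begin{lemma}\label{lem:distinct}
Let $(F,B)=(F_\omega(\theta),B(\theta))$ be a stationary pair as in Lemma~\ref{lem:param}. If $F$ is second-order critical, then $\lambda_1,\dots,\lambda_k$ are distinct, and hence $B$ is nonderogatory.
\end{lemma}
\begin{proof}
Let $v_1,\dots,v_n$ be the interleaved Jordan chains that define $F$. Suppose that at least two chains belong to the same eigenvalue $\lambda$ of $B$. In the subsequence of the $v_i$ that belong to $\lambda$, choose consecutive vectors $v_a,v_b$, with $a<b$, from different chains $j,j'$. Then $\ell_j\ne\ell_{j'}$.

For real $t$, let $F_t=(V_i(t))$ be the flag obtained by replacing $v_a$ with $v_a+tv_b$. Only the spaces with $a\le i<b$ change. The predecessors of $v_a$ and $v_b$ in their chains, if any, have index less than $a$. The successor of $v_a$, if any, has index greater than $b$. It follows that $B$ preserves $F_t$, whereas
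\[
 M(v_a+tv_b)\equiv t(\bar\ell_{j'}-\bar\ell_j)v_b \pmod{V_a(t)} .
\]
Let $\Pi_t$ be the orthogonal projector onto $V_a(t)$, and put $Y_t=\Pi_tM^*(I-\Pi_t)$. Since $v_b\notin V_a$, the congruence gives $\norm{Y_t}\ge c\abs{t}$ for small $t$.

The matrix $B+Y_t$ preserves $F_t$ and has the same diagonal on it as $B$, so it belongs to $S$. Moreover, $Y_t$ is orthogonal to $M^*-Y_t$. Therefore
\[
 f(F_t)\le g(B+Y_t)=g(B)-\norm{Y_t}^2\le f(F)-c^2t^2 .
\]
As $d(F_t,F)=O(\abs t)$, this contradicts second-order criticality.
\end{proof}

\begin{lemma}\label{lem:growth}
Let $\theta$ be regular, with distinct $\lambda_j$, and let $(B,M)=(B(\theta),M(\theta))$ be weakly minimal. Then $D_M(X)\ge c\,\rho_B(X)^2$ for all $X\in S$ near $B$.
\end{lemma}
\begin{proof}
We have
\[
 D_M=\tfrac1sD_{sM}+\bigl(1-\tfrac1s\bigr)\norm{E}^2,\qquad
 D_M=D_{M+\eta N_j}+2\Re\bigl(\eta\tr(N_jE)\bigr).
\]
Apply (R2) to the first identity, and (R3) to the second with $\eta\in\{\pm\eta_0,\pm\ii\eta_0\}$ for a fixed small $\eta_0>0$. Adding the resulting bounds gives
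\[
 \norm{E}^2+\sum_j\abs{\tr(N_jE)}\le C\,D_M(X)+o(\rho_B(X)^2).
\]
By \eqref{eq:power}, $\abs{s_{j1}}^2+\abs{s_{j2}}$ is at most a constant times the left-hand side. So it suffices to prove that, for each $j$ and all $X\in S$ near $B$,
\begin{equation}\label{eq:key}
 \Delta_j\le C\bigl(\abs{s_{j1}}^2+\abs{s_{j2}}\bigr).
\end{equation}
This is trivial if $m_j=1$. For $m_j\ge2$ we distinguish two cases.
\begin{enumerate}
\item $\ell_j\ne0$. Write $\delta_{ji}=(a_i+\ii b_i)\ell_j/\abs{\ell_j}$ with $a_i,b_i$ real. Since $(\lambda_j,\ell_j)\in\Gamma_1(\Omega)$, we have $a_i\le C\Delta_j$. Hence
\[
 \sum_i\abs{a_i}=2\sum_i\max(a_i,0)-\sum_ia_i\le C\Delta_j+\abs{s_{j1}},
\]
and
\[
 \Delta_j=2\sum_ia_i^2-\Re\sum_i(a_i+\ii b_i)^2\le C\Delta_j^2+4\abs{s_{j1}}^2+\abs{s_{j2}} .
\]
Since $\Delta_j\to0$ as $X\to B$, this proves \eqref{eq:key}.

\item $\ell_j=0$. We show that this case cannot occur. By (R4), there is a sequence of nonzero $\delta\to0$ such that the four points $\lambda_j\pm\delta$, $\lambda_j\pm\ii\delta$ lie in $\Omega$. Move two copies of $\lambda_j$ to $\lambda_j\pm\delta$ to obtain $B+E_+\in S$, and to $\lambda_j\pm\ii\delta$ to obtain $B+E_-\in S$. The characteristic polynomials are $\chi_B(z)\bigl(1\mp\delta^2/(z-\lambda_j)^2\bigr)$. Thus
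\[
 E_-=-E_+=O(\abs\delta^2),\qquad \rho_B(B+E_\pm)^2=O(\abs\delta^2).
\]
For any weakly minimal pair $(B,M')$, applying \eqref{eq:weak} to both matrices gives $\Re\tr(M'E_+)=o(\abs\delta^2)$. By (R3) we may take $M'=M+\eta N_j$ and $M'=M$ and subtract. Hence $\Re(\eta\tr(N_jE_+))=o(\abs\delta^2)$ for every small fixed $\eta\in\C$, and so $\tr(N_jE_+)=o(\abs\delta^2)$. But \eqref{eq:power} gives $\tr(N_jE_+)=\delta^2+O(\abs\delta^4)$, a contradiction.\qedhere
\end{enumerate}
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:complex}
Let $\Omega\subseteq\C$ be non-empty and closed, and let $n\ge1$. There is a null set $\mathcal N\subset\C^{n\times n}$ such that, for every $A\notin\mathcal N$, every flag $F$, and every $B$ optimal for $F$, the following are equivalent.
\begin{enumerate}
\item[\textup{(a)}] $F$ is second-order critical.
\item[\textup{(b)}] $F$ is a local minimizer of $f$.
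\item[\textup{(c)}] There is $c>0$ such that $f(F')\ge f(F)+c\,d(F',F)^2$ for all $F'$ near $F$.
\item[\textup{(d)}] $B$ is a local minimizer of \eqref{eq:P}.
\item[\textup{(e)}] There is $c>0$ such that $g(X)\ge g(B)+c\,\rho_B(X)^2$ for all $X\in S$ near $B$.
\end{enumerate}
If these conditions hold, then $B$ is nonderogatory and is the only optimal matrix for $F$.
\end{theorem}
\begin{proof}
Let $\mathcal N$ be the null set defined above. Under either (a) or (d), the pair $(F,B)$ is stationary by Lemma~\ref{lem:commute}. It therefore comes from a regular parameter $\theta$ as in Lemma~\ref{lem:param}, and by (R1) the optimal matrix for $F$ is unique.

Assume (a). By Lemma~\ref{lem:distinct}, the $\lambda_j$ are distinct and $B$ is nonderogatory. For $X\in S$ near $B$, take the flag $F'$ given by part 1 of Lemma~\ref{lem:flag}. Then
\[
 g(X)-g(B)\ge f(F')-f(F)\ge-o(\rho_B(X)^2).
\]
So $(B,M)$ is weakly minimal, and Lemma~\ref{lem:growth} gives (e). Clearly (e) implies (d).

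Assume (d), and let $X$ be optimal for a flag $F'$ near $F$. By uniqueness $X$ is near $B$, so $f(F')=g(X)\ge g(B)=f(F)$. This is (b), which implies (a). Thus (a), (b), (d) and (e) are equivalent.

When they hold, (e) and part 2 of Lemma~\ref{lem:flag} give, for the same $X$,
\[
 f(F')-f(F)=g(X)-g(B)\ge c\,\rho_B(X)^2\ge c\,C^{-2}d(F',F)^2 .
\]
This is (c), and (c) implies (b).
\end{proof}

\begin{remark}
A matrix $B$ satisfying these conditions preserves exactly $n!/(m_1!\cdots m_k!)$ flags, namely the $F_\omega(\theta)$. By \eqref{eq:param} it is optimal for each of them, so all of them satisfy (c). If $\Omega$ is convex, then \eqref{eq:f} is a convex problem, and every local minimizer of \eqref{eq:P} is optimal for each flag it preserves. In that case the theorem accounts for all local minimizers of both problems.
\end{remark}

\section{Local equivalence: the real case}\label{sec:real}

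Let now $\F=\R$. Replacing $\Omega$ by its intersection with its complex conjugate does not change $S$, so we assume that $\Omega$ is symmetric about the real axis. We also assume $S\ne\emptyset$.

Following~\cite[Section 4]{NP}, partition $\{1,\dots,n\}$ into blocks $J$. If $\Omega\subseteq\R$ the blocks are singletons. Otherwise they are $\{1,2\},\{3,4\},\dots$, with a final singleton if $n$ is odd. A flag is now a chain of subspaces $V_J\subseteq\R^n$ with $\dim V_J=\max J$, represented by an orthogonal matrix $Q$. We define $f$ by \eqref{eq:f}, which gives the real objective function of~\cite{NP}.

A matrix $B$ is optimal for $F$ exactly when $Q^\top BQ$ and $Q^\top MQ$ are block upper triangular, and their diagonal blocks $T_J$ and $M_J$ are such that $T_J$ is a point of $S(\Omega,\abs J,\R)$ nearest to $T_J+M_J^\top$. The other definitions of Section~\ref{sec:complex} are unchanged.

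\begin{definition}
Let $B\in S$ preserve $F$. We say that $(F,B)$ is \emph{paired} if $\Omega\subseteq\R$, or if each real eigenvalue of $B$ is a simple eigenvalue of at most one block $T_J$.
\end{definition}

Every $B\in S$ has a paired flag: take a real Schur form that lists the conjugate pairs first, then as many pairs of equal real eigenvalues as possible, and then the rest. A similar parity condition governs the stability of real invariant subspaces~\cite[Chapter 15]{GLR}.

\begin{lemma}\label{lem:block}
Let $B$ be optimal for $F$. Then $T_J$ and $M_J$ commute, and if $T_J$ has a double eigenvalue, then so does $M_J$. Moreover, there is an integer $r\geq1$ such that each joint eigenvalue $(\lambda,\bar\ell)$ of $(T_J,M_J)$ satisfies
\[
 (\lambda,\ell)\in\Gamma_r(\Omega)\ \text{ if }\lambda\notin\R,\qquad
 (\lambda,\ell)\in\Gamma_r(\Omega\cap\R)\subseteq\R\times\R\ \text{ if }\lambda\in\R .
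\]
\end{lemma}
\begin{proof}
We have $2\tr(M_JH)\le\norm{H}^2$ whenever $T_J+H$ is real and $\Omega$-stable. Differentiating along similarities of $T_J$ gives $T_JM_J=M_JT_J$.

Suppose that $T_J$ has a double eigenvalue. If $T_J$ is not scalar, then $M_J$ is a polynomial in it. If $T_J$ is scalar, then $H$ may be any real nilpotent matrix. These form a cone that spans the traceless matrices, so $M_J$ is scalar. In both cases $M_J$ has a double eigenvalue.

Let $P$ be the spectral projector of $T_J$ at $\lambda$. If $\lambda$ is real, then so is $\bar\ell=\tr(M_JP)/\operatorname{rank}P$, and we take $H=(x-\lambda)P$ with $x\in\Omega\cap\R$. Otherwise we take $H=2\Re((x-\lambda)P)$ with $x\in\Omega$. These choices give the last claim.
\end{proof}

\begin{theorem}\label{thm:real}
There is a null set $\mathcal N\subset\R^{n\times n}$ with the following property. Let $A\notin\mathcal N$, let $B$ be optimal for $F$, and suppose that $(F,B)$ is paired. Then conditions \textup{(a)--(e)} of Theorem~\ref{thm:complex} are equivalent. If they hold, then $B$ is nonderogatory and is the only optimal matrix for $F$.
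\end{theorem}
\begin{proof}
We establish the real versions of the lemmas of Section~\ref{sec:complex}. The proof of Theorem~\ref{thm:complex} then applies word for word.

\smallskip\noindent\emph{Lemma~\ref{lem:commute}.}
Take $K$ real and skew-symmetric. Then $BM-MB$ is symmetric, and it is nilpotent because its diagonal blocks vanish by Lemma~\ref{lem:block}.

\smallskip\noindent\emph{Lemma~\ref{lem:flag}.}
Choose $v$ real, and let $\beta$ list the eigenvalues of $B$ block by block. The span of $w_1,\dots,w_{\max J}$ is
\[
 \{p_J(X)u(X)v:\deg u<\max J\},\qquad p_J(z)=\prod_{h>\max J}(z-x_h).
\]
If the entries of $x$ in each block are closed under conjugation, then $p_J$ is real, and these spans are the complexifications of the members of a real flag. Conversely, if $X$ preserves $F'$ and $x$ lists its eigenvalues block by block, then $\ran p_J(X)\subseteq V'_J$, so $F'$ is this flag. This proves part 2.

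For part 1 we must list the eigenvalues of $X\in S$ near $\beta$, with each block closed under conjugation. This is immediate if $\Omega\subseteq\R$, and it is also immediate for eigenvalues near a non-real $\lambda_j$. The $m_j$ eigenvalues near a real $\lambda_j$ split into $\lfloor m_j/2\rfloor$ real or conjugate pairs, and one more real number if $m_j$ is odd. Since $(F,B)$ is paired, $\lambda_j$ occupies $\lfloor m_j/2\rfloor$ whole blocks of size two, and one more position if $m_j$ is odd. So the required list exists. This is the only use of the pairing.

\smallskip\noindent\emph{Lemma~\ref{lem:param}.}
Take the joint spectral decomposition of $(B,M)$ over $\C$. Conjugation induces an involution $j\mapsto\bar\jmath$ on the indices, and by Lemma~\ref{lem:block} we have $j=\bar\jmath$ exactly when $\lambda_j$ is real.

For each choice of multiplicities, involution and integer $r$, define $\Theta$ as before, now requiring that $N$ is real and that the data indexed by $\bar\jmath$ are conjugate to those indexed by $j$. Each fixed index contributes a factor $\Gamma_r(\Omega\cap\R)$, and each pair $j\ne\bar\jmath$ contributes one factor $\Gamma_r(\Omega)$. We obtain countably many parameter spaces of dimension $k+(n^2-n)+(n-k)=n^2$. The points of $\mathcal V$ that satisfy the reality conditions have real dimension at most $\dim_\C\mathcal V\le n^2-k-1$, so they again give a null set of inputs.

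The flags $F_\omega(\theta)$ are now those given by words whose letters in each block are closed under the involution, and we retain only the subspaces at the ends of the blocks.

\smallskip\noindent\emph{Lemma~\ref{lem:regular}.}
Properties (R1) and (R2) are unchanged. In (R3) we add $\eta N_j$ with $\eta\in\R$ if $j=\bar\jmath$, and $\eta N_j+\bar\eta N_{\bar\jmath}$ with $\eta\in\C$ otherwise. Property (R4) is required for $j\ne\bar\jmath$. The proofs are the same. For fixed indices we introduce the closed sets
\[
 Z_h=\{y\in\R:\ \abs{\Im x}\le2\abs{\Re x-y}\text{ for all }x\in\Omega\text{ with }\abs{x-y}<1/h\},\qquad h=1,2,\dots,
\]
and add the following requirement to the definition of regularity.
\begin{enumerate}
\item[(R5)] If $j=\bar\jmath$, $m_j\ge2$ and $\ell_j=0$, then $c_{j1}\ne0$, and $\lambda_j$ is a density point, in $\R$, of $\Omega\cap\R$ and of every $Z_h$ that contains it.
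\end{enumerate}
It holds almost everywhere by the Lebesgue density theorem.

\smallskip\noindent\emph{Lemma~\ref{lem:distinct}.}
Choose the Jordan chains to be real or to come in conjugate pairs. By Lemma~\ref{lem:block}, $v_a$ and $v_b$ lie in different blocks. If $\lambda\notin\R$, replace also $\bar v_a$ by $\bar v_a+t\bar v_b$, so that $F_t$ is real. The proof then goes through with $\Pi_t$ the projector onto $V_J(t)$, where $a\in J$.

\smallskip\noindent\emph{Lemma~\ref{lem:growth}.}
The reduction to \eqref{eq:key} is unchanged, since $\tr(N_jE)$ is real when $j=\bar\jmath$. For non-real $\lambda_j$ both cases of the proof remain valid. In case 2 we move the conjugate eigenvalues as well; then $E_++E_-=O(\abs\delta^4)$, which suffices.

It remains to prove \eqref{eq:key} for a real eigenvalue $\lambda=\lambda_j$ of multiplicity $m\ge2$. We drop the index $j$ and put $\kappa=c_{j1}$. If $X$ is obtained by moving only copies of $\lambda$, then \eqref{eq:power} and \eqref{eq:param} give
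\begin{equation}\label{eq:expand}
 D_M(X)=-2\ell s_1-\kappa s_2+O(\norm{E}^2+\Delta^{3/2}).
\end{equation}
There are three cases.
\begin{enumerate}
\item $\ell\ne0$. For small $\delta$ with $\lambda+\delta\in\Omega$, move two copies of $\lambda$ to $\lambda+\delta$ and $\lambda+\bar\delta$. Then $\rho_B(X)=O(\abs\delta)$, so \eqref{eq:weak} and \eqref{eq:expand} give $\ell\,\Re\delta\le C\abs\delta^2$. This is the inequality needed in case 1 of Lemma~\ref{lem:growth}, and \eqref{eq:key} follows.

\item $\ell=0$ and $m=2$. Then $\Delta=\frac12\bigl(\abs{s_1}^2+\abs{2s_2-s_1^2}\bigr)\le\abs{s_1}^2+\abs{s_2}$.

\item $\ell=0$ and $m\ge3$. We show that $\Omega$ is tangent to $\R$ at $\lambda$. By (R5) there are arbitrarily small real $a\ne0$ with $\lambda\pm a\in\Omega$. Moving two copies of $\lambda$ to these points gives $D_M=-2\kappa a^2+O(\abs a^3)$. Thus $\kappa\le0$ by \eqref{eq:weak}, and $\kappa<0$ by (R5).

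Next, let $\lambda+\delta\in\Omega$ with $\delta=a+\ii b\to0$. By density there is a real $a'=-2a+o(\abs\delta)$ with $\lambda+a'\in\Omega$. Move three copies of $\lambda$ to $\lambda+\delta$, $\lambda+\bar\delta$ and $\lambda+a'$. The coefficients of the characteristic polynomial change by $O(\abs{s_1}+\abs\delta^2)=o(\abs\delta)$. Hence
\[
 D_M=\abs\kappa(6a^2-2b^2)+o(\abs\delta^2).
\]
By \eqref{eq:weak}, $\abs b\le2\abs a$ for all sufficiently small such $\delta$. So $\lambda\in Z_h$ for some $h$, and by (R5) it is a density point of $Z_h$. We can therefore choose $y\in Z_h$ with $y=\lambda+a+o(\abs\delta)$. Applying the definition of $Z_h$ to $y$ and $x=\lambda+\delta$ gives $\abs b\le2\abs{\lambda+a-y}=o(\abs\delta)$, which is the claimed tangency.

For arbitrary $X\to B$ in $S$ we conclude that
\[
 \Delta=\Re s_2+2\sum_i(\Im\delta_i)^2\le\abs{s_2}+o(\Delta),
\]
and \eqref{eq:key} follows.\qedhere
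\end{enumerate}
\end{proof}

\begin{remark}
The theorem suggests one extra step for the real algorithm of~\cite{NP}. Given its output $B$, reorder the Schur form to obtain a paired flag $F'$. If $f(F')=g(B)$ and $F'$ is second-order critical, then $B$ is a strict local minimizer, provided $A\notin\mathcal N$. Otherwise $f$ takes values below $g(B)$ arbitrarily close to $F'$, and the minimization can be resumed there.
\end{remark}

\section{Spurious local minimizers}\label{sec:sharp}

We first show that the null set in Theorem~\ref{thm:complex} cannot be removed.

\begin{proposition}
Let $\F=\C$, $\Omega\ne\C$ and $n\ge3$. There are an input $A$ and a local minimizer $F$ of $f$ whose unique optimal matrix is not a local minimizer of \eqref{eq:P}.
\end{proposition}
\begin{proof}
Take a point outside $\Omega$ and a point of $\Omega$ nearest to it. After a translation and a rotation of the plane, we may assume that $0\in\Omega$ and that $\Re x\le C\abs x^2$ for all $x\in\Omega$. For $t>0$ set
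\[
 B=e_1e_2^\top,\qquad A=B+t(e_2+e_3)e_1^\top .
\]
Then $B$ is the only optimal matrix for the standard flag $F$. It is not a local minimizer, because $B+se_3e_1^\top$ is nilpotent and is closer to $A$ for $0<s<t$.

Let $X=B+E\in S$ be near $B$ and preserve a flag $F'$ near $F$, with diagonal $x$. Put $\varepsilon=\norm E$; the constants below do not depend on $t$. The space $V_2'$ is the kernel of a matrix $W=[\,u_1\ \ u_2\ \ I_{n-2}\,]$ with small columns $u_1,u_2$. We have $WX=YW$, where $Y$ has eigenvalues $x_3,\dots,x_n$. The last $n-2$ columns, the second column and the first column of this identity give, in turn,
\[
 Y=O(\varepsilon),\qquad u_1=O(\varepsilon),\qquad E_{31}=-(u_2)_1E_{21}+O(\varepsilon^2).
\]
Computing $\tr X$ and $\tr X^2$, we then find
\[
 x_1+x_2=O(\varepsilon),\qquad 2E_{21}=x_1^2+x_2^2+O(\varepsilon^2).
\]
Let $\Delta=\abs{x_1}^2+\abs{x_2}^2$. The numbers $\Re x_1,\Re x_2$ are at most $C\Delta$ and have sum $O(\varepsilon)$, so both are $O(\varepsilon+\Delta)$. Thus $\Re(x_1^2+x_2^2)=-\Delta+O(\varepsilon^2+\Delta^2)$. As $(X,F')\to(B,F)$, we obtain
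\[
 2\Re(E_{21}+E_{31})=-(1+o(1))\Delta+O(\varepsilon^2)\le C_0\varepsilon^2 .
\]
Hence $g(X)-g(B)\ge(1-C_0t)\varepsilon^2\ge0$ if $t\le1/C_0$. Taking $X$ optimal for $F'$ shows that $F$ is a local minimizer of $f$.
\end{proof}

Over the reals, no null set can take the place of the pairing.

\begin{proposition}
Let $\F=\R$ and $n=3$, and suppose that the interior of $\Omega$ contains a real point $\lambda$. There is a non-empty open set of inputs $A\in S$ for which $f$ has a local minimizer with positive definite Hessian whose optimal matrix is not a local minimizer of \eqref{eq:P}.
\end{proposition}
\begin{proof}
Let
\[
 A_0=\lambda I+\varepsilon\begin{bmatrix}-2&0&0\\0&0&2\\0&-1&0\end{bmatrix},
\]
with $\varepsilon>0$ so small that the eigenvalues $\lambda-2\varepsilon$ and $\lambda\pm\ii\sqrt2\,\varepsilon$ are interior to $\Omega$. A flag is determined by the unit normal $q$ to its plane. For $(A,q)$ near $(A_0,e_3)$, both diagonal blocks of $Q^\top AQ$ have their eigenvalues in the interior of $\Omega$, so $f=\norm{A^\top q}^2-(q^\top Aq)^2$. For $A=A_0$ and $q$ proportional to $(x,y,1)^\top$, this is
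\[
 f=\varepsilon^2(1+3x^2+2y^2)+O(\abs x^3+\abs y^3).
\]
By the implicit function theorem, this nondegenerate minimizer persists for $A$ near $A_0$, and its value stays positive. Its optimal matrix is an interior point of $S$ different from $A$, so it is not a local minimizer of \eqref{eq:P}.
\end{proof}

For Hurwitz stability one can take $\lambda=-1$ and $\varepsilon=1$. The real reformulation then has a nondegenerate local minimum with value $1$, although $A_0$ is already stable.

\section{Sensitivity and convergence}\label{sec:cons}

A perturbation of size $\varepsilon$ can move a defective eigenvalue by $\varepsilon^{1/m}$. Generically, perturbations of the input do not have this effect on the solution of \eqref{eq:P}.

\begin{corollary}\label{cor:lip}
For almost every $A\in\F^{n\times n}$, the nearest $\Omega$-stable matrix $B$ is unique and nonderogatory. Moreover, there is $C$ such that, for $A'$ near $A$, every $\Omega$-stable matrix $B'$ nearest to $A'$ satisfies
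\[
 \rho_B(B')\le C\norm{A'-A}.
\]
\end{corollary}
\begin{proof}
Nearest points in a closed set are unique almost everywhere; see~\cite[Corollary 1.6]{NPsurvey}. Uniqueness and compactness give $B'\to B$ as $A'\to A$. The global minimizer $B$ is optimal for every flag it preserves, and in the real case we choose a paired one. By Theorem~\ref{thm:complex} or~\ref{thm:real}, $B$ is nonderogatory and satisfies (e). Since $\norm{A'-B'}\le\norm{A'-B}$, we get
\[
 c\,\rho_B(B')^2\le g(B')-g(B)\le2\Re\tr\bigl((A'-A)^*(B'-B)\bigr)\le2\norm{A'-A}\,\rho_B(B').\qedhere
\]
\end{proof}

By Lemma~\ref{lem:flag}, each flag preserved by $B$ (paired, if $\F=\R$) is also within $O(\norm{A'-A})$ of a flag preserved by $B'$.

Let now $\F=\C$ and let $\Omega$ be convex. For $U\in U(n)$, let $UTU^*$ be the unique optimal matrix, and put $L=U^*AU-T$. By~\cite[Section 6.2]{NP}, $\grad f(U)=2U\sk(TL^*-L^*T)$, where $\sk(Y)=\frac12(Y-Y^*)$. Gradient descent with step $\tau$ is the iteration
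\begin{equation}\label{eq:gd}
 U_{\nu+1}=U_\nu\exp\bigl(-2\tau\sk(T_\nu L_\nu^*-L_\nu^*T_\nu)\bigr).
\end{equation}

\begin{theorem}\label{thm:gd}
Let $\Omega$ be convex and semialgebraic, for instance a half-plane or a disk. For almost every $A\in\C^{n\times n}$ there is $\tau_0>0$ with the following property. For each $\tau\in(0,\tau_0)$ and almost every $U_0$, the iterates $(U_\nu,T_\nu)$ converge at a linear rate to a pair $(U,T)$, and $B=UTU^*$ is a strict local minimizer of \eqref{eq:P} satisfying \textup{(e)}.
\end{theorem}
\begin{proof}
We use standard facts on semialgebraic sets~\cite{BCR}. At a critical flag, $TL^*-L^*T$ is Hermitian and strictly upper triangular, so the flag belongs to a stationary pair. The sets $\Theta$ and the maps $\Phi$ are semialgebraic and $\dim\Theta=2n^2$, so $\Phi^{-1}(A)$ is finite for almost every $A$. By Lemma~\ref{lem:param}, $f$ then has finitely many critical flags.

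The semialgebraic function $\dist(\cdot,\Omega)^2$ is $C^3$ outside a closed null set $Y\subset\C$. The projection $p_\Omega$ onto $\Omega$ is Lipschitz, so $(\lambda,\ell)\mapsto\lambda+\ell$ is bi-Lipschitz on $\Gamma_1(\Omega)$. Hence the parameters with some $\lambda_j+\ell_j\in Y$ form a null set. The numbers $\lambda_j+\ell_j$ are the diagonal entries of $U^*AU$. Thus, for almost every $A$, the function $f$ is $C^3$ near each critical flag. Fix $A\notin\mathcal N$ with these properties.

On the manifold of flags, with the quotient metric, \eqref{eq:gd} is the map $G(F)=\operatorname{Exp}_F(-\tau\grad f(F))$. The gradient is Lipschitz because $p_\Omega$ is. So, for small $\tau$,
\[
 f(G(F))\le f(F)-\tfrac\tau2\norm{\grad f(F)}^2 .
\]
Along each orbit the gradients and the steps therefore tend to zero. Since the critical set is finite, each orbit converges to a critical flag $F_*$. For small $\tau$, the derivative $DG(F_*)=I-\tau\operatorname{Hess}f(F_*)$ has positive eigenvalues.

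We exclude saddle points as in~\cite{Lee}. Suppose that the Hessian at $F_*$ has a negative eigenvalue. Then $G$ is a local diffeomorphism at $F_*$ whose derivative has an eigenvalue larger than $1$. By the center-stable manifold theorem~\cite[Theorem III.7]{Shub}, the points whose forward orbits stay in a small neighborhood of $F_*$ lie in a $C^1$ disk of positive codimension. In local charts, $G$ differs from the identity by a map with Lipschitz constant $O(\tau)$. So $G$ is locally bi-Lipschitz for small $\tau$, and preimages of null sets are null. Hence the starting points whose orbits converge to $F_*$ form a null set.

For all other starting points, the limit $F_*$ is second-order critical, and Theorem~\ref{thm:complex} applies. By (c) the Hessian is positive definite, so $G$ is a contraction near $F_*$ and the gradients decay geometrically. By \eqref{eq:gd}, $U_\nu$ converges at a linear rate. So does $T_\nu$, which is a Lipschitz function of $U_\nu$.
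\end{proof}

\section{Conclusions}\label{sec:concl}

For almost every input, second-order criticality in the reformulation of Noferini and Poloni is equivalent to strict local optimality of the resulting matrix, with quadratic growth in the entries, the eigenvalues and the Schur flag. No regularity of the closed set $\Omega$ is needed, and over the reals one only has to pair the equal real eigenvalues. This gives a rigorous reason for the observation in~\cite{NP} that the method copes well with eigenvalues of high multiplicity: generically, they are well conditioned as functions of $A$.

Our results do not assert global optimality, and they give no estimate of the constants or of the rate of convergence. Bounding these quantities for random inputs remains open. So does a real analogue of Theorem~\ref{thm:gd} for the formulation with $2\times2$ blocks, whose objective need not be differentiable.

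\begin{thebibliography}{99}

\bibitem{Bar} V.~Baranovsky. The variety of pairs of commuting nilpotent matrices is irreducible. \emph{Transform. Groups}, 6:3--8, 2001.

\bibitem{BCR} J.~Bochnak, M.~Coste, and M.-F.~Roy. \emph{Real Algebraic Geometry}. Springer, 1998.

\bibitem{BLO} J.~V.~Burke, A.~S.~Lewis, and M.~L.~Overton. Optimal stability and eigenvalue multiplicity. \emph{Found. Comput. Math.}, 1:205--225, 2001.

\bibitem{BO} J.~V.~Burke and M.~L.~Overton. Variational analysis of non-Lipschitz spectral functions. \emph{Math. Program.}, 90:317--351, 2001.

\bibitem{DIL} D.~Drusvyatskiy, A.~D.~Ioffe, and A.~S.~Lewis. Generic minimizing behavior in semialgebraic optimization. \emph{SIAM J. Optim.}, 26:513--534, 2016.

\bibitem{GS} N.~Gillis and P.~Sharma. On computing the distance to stability for matrices using linear dissipative Hamiltonian systems. \emph{Automatica}, 85:113--121, 2017.

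\bibitem{GLR} I.~Gohberg, P.~Lancaster, and L.~Rodman. \emph{Invariant Subspaces of Matrices with Applications}. Wiley, 1986.

\bibitem{GL} N.~Guglielmi and C.~Lubich. Matrix stabilization using differential equations. \emph{SIAM J. Numer. Anal.}, 55:3097--3119, 2017.

\bibitem{Lee} J.~D.~Lee, I.~Panageas, G.~Piliouras, M.~Simchowitz, M.~I.~Jordan, and B.~Recht. First-order methods almost always avoid strict saddle points. \emph{Math. Program.}, 176:311--337, 2019.

\bibitem{LKB} E.~Levin, J.~Kileel, and N.~Boumal. The effect of smooth parametrizations on nonconvex optimization landscapes. arXiv:2207.03512.

\bibitem{Minty} G.~J.~Minty. Monotone (nonlinear) operators in Hilbert space. \emph{Duke Math. J.}, 29:341--346, 1962.

\bibitem{NP} V.~Noferini and F.~Poloni. Nearest $\Omega$-stable matrix via Riemannian optimization. \emph{Numer. Math.}, 148:817--851, 2021. Numbering as in arXiv:2002.07052.

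\bibitem{NPsurvey} V.~Noferini and F.~Poloni. Matrix nearness problems revisited. arXiv:2610.40313, 2026.

\bibitem{ONV} F.-X.~Orbandexivry, Y.~Nesterov, and P.~Van Dooren. Nearest stable system using successive convex approximations. \emph{Automatica}, 49:1195--1203, 2013.

\bibitem{Shub} M.~Shub. \emph{Global Stability of Dynamical Systems}. Springer, 1987.

\end{thebibliography}
\end{document}
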